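# Learning Unions of Intersecting Affine Modules with Few Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many counterexamples a polynomial-time algorithm needs to learn a union of $k$ intersecting affine modules in one dimension. The known algorithm uses equivalence and subset queries and needs at most $k(m+2)$ counterexamples, where $m$ is the size of the largest one. We show that this bound can be improved by a power of $m$, allowing advice, if and only if integer factoring has polynomial-size circuits. With factoring, $2k$ counterexamples suffice, and no deterministic polynomial-time learner does better. Without such circuits, $km^{1-\varepsilon}$ are necessary for every $\varepsilon>0$. We also give an unconditional polynomial-time algorithm whose number of counterexamples is at most the size of the target, however large they are. Its hypotheses are succinct, and under the usual factoring assumption they cannot be replaced with explicit unions. Both upper bounds extend to membership queries with $\lceil\sqrt k\rceil$ further counterexamples.

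## Introduction

In Angluin's model of exact learning [2, 3], the different queries have very different costs. A membership query asks for one label, whereas an equivalence query asks the teacher to find an error in a whole hypothesis. In online prediction, each counterexample corresponds to a mistake [11]. Bshouty et al. [5] therefore studied, for several concept classes, how few equivalence queries suffice when polynomial time and polynomially many membership queries are available.

For semilinear sets, Takada [14] and Abe [1] obtained learning algorithms in the unary representation. In binary, Helmbold et al. [7] learn a single lattice or coset with a mistake bound that grows with the size of the examples. They show that this bound is nearly optimal for learners that ask no other queries. González, Hermo and Lin [6] recently considered *unions of intersecting affine modules*, that is, sets
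$$U=(q+d_1\mathbb Z)\cup\dots\cup(q+d_k\mathbb Z).$$
Their algorithm uses equivalence and subset queries and receives at most $k\log(2|x_\ell|)+2k\le k(m+2)$ counterexamples, where $x_\ell$ is the largest counterexample and $m$ is its size. This is the best bound we are aware of. It allows a teacher to prolong the learning of a small target just by choosing large counterexamples.

We ask whether a learner that can make subset queries really needs the factor $m$. The answer depends on the complexity of integer factoring. Let $s$ be the size of the smallest representation of $U$.

1. With a factoring oracle, $2k$ counterexamples suffice (Theorem 2.4), and deterministic learners need $2k$ (Proposition 3.1).
2. If factoring has no polynomial-size circuits, every efficient learner needs $km^{1-\varepsilon}$ counterexamples, whatever polynomial-time evaluable hypotheses it uses (Theorem 3.4). Only worst-case hardness is assumed, so we obtain an equivalence (Theorem 3.5).
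3. Without any oracle, $2k+\sum_i\log d_i\le s$ counterexamples suffice if hypotheses may be described by inequalities between greatest common divisors (Theorem 2.4). The exponent of $s$ cannot be lowered unless factoring has polynomial-size circuits.
4. If hypotheses must be lists of modules, then under the usual average-case factoring assumption even $\mathrm{poly}(s)\,m^{1-\varepsilon}$ counterexamples do not suffice (Theorem 3.6).

The upper bounds also hold with membership queries in place of subset queries, at the cost of $\lceil\sqrt k\rceil$ more counterexamples. No common element needs to be known, which answers a question raised in [6].

Our algorithm takes from [6] the rule that assigns counterexamples to modules. It combines this rule with the minimization step for monotone DNF formulas [3], the halving principle [11] and factor refinement [4]. The new ingredient is a hypothesis for which every counterexample halves the length of an unfactored part of a period. On the negative side, cryptographic gaps between efficient and unbounded learners are known for classes designed for that purpose [12]. The idea of turning a strategy with few counterexamples into small circuits goes back to Krajíček, Pudlák and Takeuti [10]. The closest precedent for Theorem 3.6 is due to Ježil [9], whose teacher gradually discloses the factors of a product of primes in a game with constantly many rounds.

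**Paper organization.** Section 1 fixes the model and recalls the results we use. Section 2 gives the algorithm, treating one module before unions and subset queries before membership queries. Section 3 proves the lower bounds and the equivalence with factoring. We close with some remarks and open questions.

## 1 Preliminaries

Logarithms have base two, $p$ always denotes a prime, and $\nu_p$ is the $p$-adic valuation. A *module* is a set $\rho(a,b)=a+b\mathbb Z$ with $a\in\mathbb Z$ and $b\in\mathbb N$, where $b=0$ is allowed. We call $b$ its *period*. We have $\rho(a,b)\subseteq\rho(q,d)$ if and only if $d\mid\gcd(a-q,b)$.

### 1.1 Learning framework

The class $\mathcal C_U^*$ consists of the empty set and the finite unions of modules with a common element. As in [6], $\mathrm{size}(x)=1+\lceil\log(|x|+1)\rceil$, and the size of a list of modules is the total size of its numbers. For a target $U\in\mathcal C_U^*$, we write $s$ for the size of its smallest representation and $k$ for the number of modules in it. The learner can make the following queries.

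- *Equivalence:* $\mathrm{eq}(H)$ returns $\top$ if $H=U$. Otherwise, it returns a *positive* counterexample in $U\setminus H$ or a *negative* one in $H\setminus U$.
- *Subset:* $\mathrm{sub}(\rho)$ tells whether the module $\rho$ is contained in $U$.
- *Membership:* $\mathrm{mem}(x)$ tells whether $x\in U$.

A membership query is a subset query with period $0$, and a subset query about a union can be asked one module at a time. We may assume that a learner halts only after an equivalence query returns $\top$.

A hypothesis is *explicit* if it is a list of modules. As in the algorithm of [6], these need not intersect. A learner has *evaluable* hypotheses if some fixed polynomial-time algorithm decides whether $x\in H$, given $x$ and the description of $H$. All learners in this paper have evaluable hypotheses.

Let $m$ be the size of the largest counterexample received so far. A learner is *efficient* if, at every moment, the time it has used is bounded by a fixed polynomial in $s$ and $m$. Bounds on the number of counterexamples must likewise hold at every moment. A learner *with advice* can read an infinite tape whose content does not depend on the target. A *randomized* learner must meet its time bound for all outcomes of its coins.

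### 1.2 Union of intersecting affine modules

A module contained in $U$ is *maximal* if no larger module is contained in $U$. A finite target has at most one element. Every infinite target has the form in the next proposition, as one sees by deleting redundant modules.

**Proposition 1.1** ([6, Propositions 1.11 and 1.13–1.15]). *Let $U=\bigcup_{i=1}^k\sigma_i$, where $\sigma_i=\rho(q,d_i)$, $d_i\ge1$, and no $d_i$ divides another. Then the $\sigma_i$ are the maximal modules of $U$, they form its smallest representation, and every module contained in $U$ is contained in one of them.*

In particular, $2k+\sum_i\log d_i\le s$, and
$$\rho(a,b)\subseteq U\iff q+\gcd(a-q,b)\in U.\tag{1}$$

### 1.3 Coprime bases and factoring

A *coprime base* of a finite set $X$ of positive integers is a set of pairwise coprime integers greater than $1$ such that every member of $X$ is a product of powers of them.

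**Proposition 1.2** ([4]). *A coprime base of $X$ can be computed in polynomial time.*

Iwaniec proved the next statement with $O((r\log r)^2)$ in place of $\gamma r^3$, for $r\ge2$.

**Proposition 1.3** ([8]). *There is an integer $\gamma\ge2$ such that, for any $r\ge1$ primes, every interval of $\gamma r^3$ consecutive integers contains one that is divisible by none of them.*

We say that *factoring has polynomial-size circuits* if, for every $\lambda$, a Boolean circuit of size $\mathrm{poly}(\lambda)$ outputs the prime factorization of every positive integer below $2^\lambda$. A circuit *splits* $N$ if, on input $N$, it outputs a divisor strictly between $1$ and $N$.

Only Theorem 3.6 needs the stronger *average-case factoring assumption*. It states that, for every polynomial $P$ and all large $\lambda$, every circuit of size $P(\lambda)$ splits the product of two independent uniformly random $\lambda$-bit primes with probability less than $1/P(\lambda)$.

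## 2 Learning algorithm

Suppose that $\rho(a,b)\subseteq U$. If we knew the prime factors of $b$, we could try to remove them one by one with subset queries and reach a maximal module. We instead keep a partial factorization of $b$ and choose hypotheses whose counterexamples improve it quickly.

### 2.1 Refining a single affine module

An *entry* is a triple $E=(a,b,B)$, and its module is $\rho(a,b)$. If $b=0$, then $B=\varnothing$. Otherwise, $B$ is a coprime base of $\{b\}$ whose members, called *blocks*, all divide $b$. For $p\mid b$, let $n_E(p)$ be the block divisible by $p$. The entry is *reduced* if $\rho(a,b)\subseteq U$ and $\rho(a,b/n)\not\subseteq U$ for every $n\in B$.

For $b\ge1$, $n\in B$ and $x\in\mathbb Z$, define
$$c_n(x)=\gcd\!\left(n,\frac{b}{\gcd(b,x-a)}\right),\qquad R(E)=\{x\mid c_n(x)^2<n\text{ for all }n\in B\}.$$
For $b=0$, let $R(E)=\{a\}$. We call $R(E)$ the *relaxation* of $E$. It contains $\rho(a,b)$, with equality when all blocks are prime. For example, if $B=\{b\}$, then $R(E)$ consists of the integers $x$ with $\gcd(b,x-a)>\sqrt b$.

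Algorithm 1 shows the operations on entries. It has two versions, which differ only in the procedure Base.

- In the *oracle version*, $\mathrm{Base}(b)$ is the set of prime divisors of $b$, obtained from a factoring oracle.
- In the *plain version*, $\mathrm{Base}(b)$ contains the prime divisors $p\le\log b$ of $b$, found by trial division. It also contains the largest divisor of $b$ coprime to these primes, unless that divisor is $1$.

**Algorithm 1: Operations on an entry.**
```
Procedure Reduce(a, b, B)
    while some n ∈ B satisfies n | b and sub(ρ(a, b/n)) do
        b = b/n
    return (a, b, {n ∈ B : n | b})

Procedure Start(a, x)
    return Reduce(a, |x − a|, Base(|x − a|))

Procedure Update((a, b, B), x)
    X = {c_n(x), n/c_n(x) : n ∈ B}
    if x is a positive counterexample then b = gcd(b, x − a)
    return Reduce(a, b, a coprime base of X ∪ {b})
```

Every error of the relaxation halves the length of a block that is relevant to the target.

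**Lemma 2.1.** *Let $E=(a,b,B)$ be reduced with $b\ge1$, and let $E'=\mathrm{Update}(E,x)$. Let $\sigma=\rho(a,d)\subseteq U$ contain the module of $E'$, and suppose that $x$ belongs to exactly one of $R(E)$ and $\sigma$. Then $n_{E'}(p)\mid n_E(p)$ for every $p\mid d$, and $n_{E'}(p)^2\le n_E(p)$ for some $p\mid d$.*

*Proof.* The period of $E'$ is a multiple of $d$ and a divisor of $b$. Let $p\mid d$ and $n=n_E(p)$. Both $c_n(x)$ and $n/c_n(x)$ are products of powers of members of the new coprime base. Hence, $n_{E'}(p)$ divides each of these two numbers that is divisible by $p$. At least one of them is, which proves the first claim. For the second claim, there are two cases.

**Case 1:** $x\in R(E)\setminus\sigma$. Since $d\nmid x-a$, some $p\mid d$ satisfies $\nu_p(x-a)<\nu_p(d)\le\nu_p(b)$. For $n=n_E(p)$, it follows that $p\mid c_n(x)$. Thus, $n_{E'}(p)\le c_n(x)<\sqrt n$.

**Case 2:** $x\in\sigma\setminus R(E)$. Some block $n$ satisfies $c_n(x)\ge\sqrt n$. Since $E$ is reduced, $\rho(a,b/n)\not\subseteq\sigma$. This means that $d\nmid b/n$, or equivalently $n\nmid b/d$. Choose $p$ with $\nu_p(n)>\nu_p(b/d)$. Then $n=n_E(p)$, and $p\mid d$ because $n\mid b$. As $d\mid\gcd(b,x-a)$, the number $c_n(x)$ divides $b/d$. Therefore, $p\mid n/c_n(x)$, and $n_{E'}(p)\le n/c_n(x)\le\sqrt n$. ∎

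For $b\ge1$ and $d\mid b$, we measure progress with the potential
$$\Phi_d(E)=\sum_{p\mid d}\log\frac{\log n_E(p)}{\log p}\ \ge\ 0.$$
In the situation of Lemma 2.1, we have $\Phi_d(E')\le\Phi_d(E)-1$. The initial potential is bounded in terms of $d$ alone.

**Lemma 2.2.** *Let $x\ne a$ and $E=\mathrm{Start}(a,x)$, and let $d$ divide the period of $E$. Then $\Phi_d(E)=0$ in the oracle version and $\Phi_d(E)\le\log d$ in the plain version.*

*Proof.* A prime with $n_E(p)=p$ contributes $0$. This covers all $p\mid d$ in the oracle version, and those with $p\le\log|x-a|$ in the plain version. Any other $p\mid d$ satisfies
$$\frac{\log n_E(p)}{\log p}\le\log|x-a|<p,$$
so it contributes less than $\log p$. Finally, $\sum_{p\mid d}\log p\le\log d$. ∎

### 2.2 Learning a union of intersecting affine modules

#### 2.2.1 Algorithm description

Algorithm 2 keeps a list of entries, and its hypothesis is the union of their relaxations. The list is an evaluable description of this set. Each counterexample is *charged* to the one entry that it creates or modifies.

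**Algorithm 2: Learning a union $U$.**
```
L = empty list
while (x = eq(⋃{R(E) : E ∈ L})) ≠ ⊤ do
    if x ∈ R(E) for some E ∈ L then            // x is negative
        replace one such E with Update(E, x)
    else if sub(ρ(a, gcd(b, x − a))) for some E = (a, b, B) ∈ L then
        replace one such E with Start(a, x) if b = 0,
                       and with Update(E, x) otherwise
    else
        append (x, 0, ∅) to L
return L
```

#### 2.2.2 Algorithm correctness

Different entries grow towards different maximal modules. The argument is that of [6, Proposition 2.7].

**Proposition 2.3.** *Throughout Algorithm 2, every entry is reduced, the module of an entry never shrinks, and no maximal module of $U$ contains the modules of two entries.*

*Proof.* We use induction on the number of counterexamples. A new entry consists of a positive counterexample, so it is reduced. In particular, the first branch never selects an entry with period $0$. A module is only ever replaced with a superset that a subset query has confirmed. Every modification ends with Reduce, which therefore returns a reduced entry.

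Enlarging a module preserves the last claim. Suppose that $x$ is positive and that a maximal module $\sigma$ contains both $x$ and the module $\rho(a,b)$ of an entry. Then $\rho(a,\gcd(b,x-a))\subseteq\sigma$, so the second branch applies and no entry is appended. Hence, appending an entry also preserves the claim. ∎

We can now count the counterexamples one entry at a time.

**Theorem 2.4.** *Algorithm 2 efficiently learns $\mathcal C_U^*$ with equivalence and subset queries. The oracle version uses explicit hypotheses and receives at most $2k$ counterexamples. The plain version receives at most $s$ counterexamples, and at most $2k+\sum_{i=1}^k\log d_i$ if the target is infinite.*

*Proof.* The empty set takes no counterexample and a singleton takes one, so let $U$ be infinite. Consider any finite initial part of a run. For each entry, choose a maximal module $\sigma=\rho(a,d)$ that contains its module at the end of this part. By Proposition 2.3, these maximal modules are distinct, and $\sigma$ also contains all earlier modules of the entry.

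The first counterexample charged to the entry creates it, and the second calls Start. Each later counterexample $x$ calls Update on the current entry $E$. If $x$ is negative, then $x\in R(E)\setminus\sigma$. If $x$ is positive, then it lies in the updated module, so $x\in\sigma\setminus R(E)$. By Lemma 2.1, each such call lowers $\Phi_d$ by at least $1$.

By Lemma 2.2, at most $2$ counterexamples are charged to the entry in the oracle version, and at most $2+\log d$ in the plain version. Summing over the entries gives the stated bounds, and hence termination. In the oracle version, Update is never called. All blocks are therefore prime, and the hypothesis is the union of the modules of the entries.

There are at most $k$ entries, and every period is less than $2^m$. Each call to Reduce thus performs at most $m$ divisions. Together with Proposition 1.2, this shows that each counterexample is processed in time polynomial in $k$ and $m$. ∎

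By Shor's algorithm [13], a quantum computer can run the oracle version in expected polynomial time while asking only classical queries.

### 2.3 Learning with membership queries

A module is contained in the target as soon as polynomially many of its consecutive elements are.

**Lemma 2.5.** *Let $U\in\mathcal C_U^*$ be non-empty. If $a+jb\in U$ for all $0\le j<\gamma k^3$, then $\rho(a,b)\subseteq U$.*

*Proof.* This is clear if $b=0$ or $U$ is a singleton. Otherwise, use the notation of Proposition 1.1 and suppose that $\rho(a,b)\not\subseteq U$. Write $a-q=ga'$ and $b=gb'$ with $g=\gcd(a-q,b)$. No $d_i$ divides $g$, so we can choose a prime $p_i$ dividing $d_i/\gcd(d_i,g)$. If $a+jb\in\sigma_i$, then $d_i\mid g(a'+jb')$, and so $p_i\mid a'+jb'$.

A prime that divides $b'$ divides no number $a'+jb'$. For the remaining primes $p_i$, the Chinese remainder theorem gives a single integer $j_0$ such that $p_i\mid a'+jb'$ if and only if $p_i\mid j-j_0$. By Proposition 1.3, some $0\le j<\gamma k^3$ satisfies none of these conditions. Then $a+jb\notin U$, a contradiction. ∎

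The learner does not know $k$, but it can lengthen its tests as it goes.

**Theorem 2.6.** *Theorem 2.4 holds with membership queries in place of subset queries if $\lceil\sqrt k\rceil$ is added to each bound.*

*Proof.* When $r$ counterexamples have been received in total, answer $\mathrm{sub}(\rho(a,b))$ by testing $a+jb$ for $0\le j<\gamma r^6$. Before processing a new counterexample, repeat with the new value of $r$ all subset tests made since the last restart. If some answer changes, discard the counterexample and restart with an empty list.

Even with wrong answers, each counterexample is processed in polynomial time. In the oracle version the blocks remain prime, since every new block produced by Update divides an old one.

By Lemma 2.5, all tests are correct once $r\ge\lceil\sqrt k\rceil$. When $r$ reaches this value, either the algorithm restarts or all answers since the last restart are confirmed. No later restart occurs. The final run is therefore a run of Algorithm 2 with correct answers, and at most $\lceil\sqrt k\rceil$ counterexamples precede it. ∎

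## 3 Lower bounds on the number of counterexamples

In this section, learners may use advice and all three kinds of queries.

### 3.1 Two counterexamples per module

The bound of the oracle version is optimal.

**Proposition 3.1.** *For every $k\ge1$, every efficient deterministic learner receives at least $2k$ counterexamples for some target with $k$ modules and some teacher, even if it has a factoring oracle.*

*Proof.* Let $\lambda$ be large. Let $T=\mathrm{poly}(\lambda)$ exceed the time bound for targets of size at most $2k(\lambda+1)$ and counterexamples in $[0,(k+1)2^\lambda)$. The teacher plays as follows until the learner has made $T$ steps or received $2k$ counterexamples.

It keeps a positive set $V$ and a finite negative set $Z$, which are disjoint and initially empty. The set $V$ has at most $k$ parts: modules with distinct $\lambda$-bit prime periods, and at most one *pending* point. A subset query $\rho(a,b)$ is accepted if $\rho(a,b)\subseteq V$. Otherwise, the teacher rejects it and adds to $Z$ one of $a,a+b,\dots,a+kb$ that lies outside $V$. For $b\ge1$, such a point exists because each part of $V$ contains at most one of them.

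Thus, $Z$ always has total size $\mathrm{poly}(\lambda)$. Hence, there is a *fresh point* in $[0,2^\lambda)\setminus(V\cup Z)$. For a pending point $a$, there is also a *fresh prime*, meaning a $\lambda$-bit prime that is not yet a period and divides no $y-a$ with $y\in Z$.

On a query $\mathrm{eq}(H)$, the teacher returns a point $z$ chosen as follows. If no point is pending, $z$ is a fresh point. If $a$ is pending, the teacher takes a fresh prime $p$ and a point $z\in\{a+p,\dots,a+kp\}$ outside the at most $k-1$ modules of $V$. If $z\in H$, then $z$ is added to $Z$. Otherwise, $z$ becomes pending in the first case, and $\rho(a,p)$ replaces $a$ in the second. Each module takes two counterexamples, so this strategy can supply $2k$ of them.

At the end, complete $V$ to a union $U$ of $k$ modules using fresh points and primes. These modules intersect by the Chinese remainder theorem, and all answers are correct for $U$. The learner can therefore neither have halted nor have made $T$ steps. It has received $2k$ counterexamples. ∎

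### 3.2 Equivalence with factoring

From now on, learners may be randomized and have no factoring oracle. We say that a teacher *forces $r$ counterexamples of size at most $m$* if, with probability at least $1/2$, the learner receives at least $r$ counterexamples and the first $\lceil r\rceil$ have size at most $m$. All targets below have $0$ as a common element. By (1), we can therefore replace each query $\mathrm{sub}(\rho(a,b))$ with $\mathrm{mem}(\gcd(a,b))$.

A standard covering argument turns worst-case hardness into hardness on most elements of some set.

**Lemma 3.2.** *Let $S_\lambda$ be the set of positive integers below $2^\lambda$ with at least two distinct prime factors, and let $G,h$ be positive integers. Suppose that for every non-empty $S\subseteq S_\lambda$, some circuit of size $G$ splits at least a fraction $1/h$ of $S$. Then a circuit of size $\mathrm{poly}(\lambda,G,h)$ factors all positive integers below $2^\lambda$.*

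*Proof.* Start with $S=S_\lambda$, choose such a circuit, remove the numbers it splits, and repeat. After $h\lambda$ rounds, at most $2^\lambda e^{-\lambda}<1$ numbers remain. Running all chosen circuits and checking their outputs thus splits every member of $S_\lambda$. Proper prime powers are split by extracting roots, and a number greater than $1$ that is split in neither way is prime. At most $\lambda$ splittings give the factorization. ∎

The teacher now hides one factor of each of many hard numbers in the periods of the target.

**Proposition 3.3.** *For every efficient learner there is a constant $c$ with the following property. Let $k,t,\lambda$ be positive integers with $kt\ge24$, and suppose that no circuit of size $(kt\lambda)^c$ factors all positive integers below $2^\lambda$. Then, for some target with $k$ modules and $s\le k(t\lambda+2)$, some teacher forces $kt/4$ counterexamples of size at most $t\lambda+1$.*

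*Proof.* Put $\ell=kt$. Let $T=\mathrm{poly}(kt\lambda)$ exceed the time bound for $s\le k(t\lambda+2)$ and $m\le t\lambda+1$. The circuits built below have size at most $G=\mathrm{poly}(kt\lambda)$, for a polynomial that depends only on the learner. If $c$ is large enough, Lemma 3.2 gives a non-empty $S\subseteq S_\lambda$ of which every circuit of size $G$ splits a fraction less than $1/(8\ell^2)$. For each member of $S$, fix a decomposition into two coprime factors greater than $1$.

*The target.* Choose $N_1,\dots,N_\ell\in S$ and bits $\beta_1,\dots,\beta_\ell$ independently and uniformly. Let $N_j=u_jv_j$ be the fixed decomposition. Put $w_j=u_j$ if $\beta_j=1$ and $w_j=v_j$ otherwise. Partition the indices into groups $I_1,\dots,I_k$ of size $t$, and define
$$d_i=\prod_{j\in I_i}w_j,\qquad U=\bigcup_{i=1}^k\rho(0,d_i),\qquad x_j=\frac1{v_j}\prod_{j'\in I_i}N_{j'}\quad(j\in I_i).$$
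All $d_i$ and $x_j$ are less than $2^{t\lambda}$. If the $N_j$ are pairwise coprime, then $U$ has $k$ maximal modules, and $x_j\in U$ if and only if $\beta_j=1$.

*The simulation.* Every index is initially *closed*. Let $D_i$ be the product of the $w_j$ over the open $j\in I_i$ and the $N_j$ over the closed $j\in I_i$. We accept $\mathrm{mem}(y)$ if and only if some $D_i$ divides $y$.

On $\mathrm{eq}(H)$, we open closed indices in increasing order until we find $j$ for which the truth value of $x_j\in H$ differs from $\beta_j$, and we return $x_j$. The simulation stops when the indices run out, after $T$ steps, or after $\lceil\ell/4\rceil$ counterexamples.

We bound the probabilities of three bad events.

(a) *Two of the $N_j$ have a common factor.* For fixed $N_{j'}$, a circuit can store its prime factors and output one that divides the input $N_j$. Each pair therefore contributes less than $1/(8\ell^2)$, and the total is less than $1/16$.

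(b) *Some membership query $y$ satisfies $1<\gcd(y,N_j)<N_j$ while $j$ is closed.* Fix $j$ and all random choices except $N_j$ and $\beta_j$, including the learner's coins. Until $j$ is opened, the simulation uses $N_j$ but none of $u_j$, $v_j$ and $\beta_j$. A circuit with input $N_j$ can store the fixed choices, their decompositions and the first $T$ symbols of the advice. It can then run this part of the simulation and compute $\gcd(y,N_j)$ for every query $y$. Each $j$ therefore contributes less than $1/(8\ell^2)$, and the total is less than $1/8$.

(c) *The indices run out before $\ell/4$ counterexamples are returned.* When $j$ is opened, $\beta_j$ is independent of $x_j$ and of the simulation so far. Each opening thus produces a counterexample with conditional probability $1/2$. By Hoeffding's inequality, the event has probability at most $e^{-\ell/8}\le e^{-3}$.

With probability greater than $1/2$, no bad event occurs. In that case all answers are correct for $U$. Indeed, if $d_i\mid y$, then $N_j\mid y$ for every closed $j\in I_i$ because (b) fails, and so $D_i\mid y$ because (a) fails. The converse holds since $d_i\mid D_i$, and each returned $x_j$ is a counterexample. Hence, the learner neither halts nor makes $T$ steps. As (c) fails, it receives $\lceil\ell/4\rceil$ counterexamples.

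By averaging, we can fix the $N_j$ and $\beta_j$ so that no bad event occurs with probability at least $1/2$ over the learner's coins. The required teacher answers membership queries truthfully, chooses counterexamples as above, and continues in any correct way afterwards. ∎

It follows that the bound of [6] is nearly optimal for every polynomial relation between $k$ and $m$.

**Theorem 3.4.** *Suppose that factoring has no polynomial-size circuits. Fix an efficient learner, $\varepsilon>0$, and a polynomially bounded integer function $k=k(m)\ge1$. For infinitely many $m$, there is a target with $k$ modules and $s\le k(m+1)$ for which some teacher forces $km^{1-\varepsilon}$ counterexamples of size at most $m$.*

*Proof.* Fix an integer $r\ge1/\varepsilon$, and put $t=\lambda^r$ and $m=t\lambda+1$. Then $(kt\lambda)^c$ is polynomially bounded in $\lambda$, so Proposition 3.3 applies for infinitely many $\lambda$. Since $(r+1)(1-\varepsilon)<r$, we have $t/4\ge m^{1-\varepsilon}$ for large $\lambda$. ∎

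Stronger hardness narrows the gap. Suppose that factoring needs circuits of size $2^{\lambda^\alpha}$ for some $\alpha>0$ and infinitely many $\lambda$. Taking $t=\lfloor2^{\eta\lambda^\alpha}\rfloor$ with a small constant $\eta>0$ then gives $\Omega(km/(\log m)^{1/\alpha})$ counterexamples.

Combining the upper and lower bounds, we obtain our main result.

**Theorem 3.5.** *The following statements are equivalent.*

1. *Factoring has polynomial-size circuits.*
2. *An efficient deterministic learner with advice learns $\mathcal C_U^*$ with explicit hypotheses and at most $2k$ counterexamples.*
3. *For some function $f$ and some $0<\varepsilon<1$, an efficient learner with advice learns $\mathcal C_U^*$ with evaluable hypotheses and at most $f(k)(s+m)^{1-\varepsilon}$ counterexamples.*

*Proof.* If the first statement holds, we write the factoring circuits on the advice tape and use them as the oracle in Theorem 2.4. This gives the second statement, which clearly implies the third.

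Suppose that the third statement holds and the first does not. Theorem 3.4, applied with $k=1$ and $\varepsilon/2$, gives $m^{1-\varepsilon/2}\le f(1)(2m+1)^{1-\varepsilon}$ for infinitely many $m$. This is impossible. ∎

### 3.3 Learning with explicit hypotheses

The targets in Section 3.2 grow with the counterexamples, as Theorem 2.4 shows they must. Against explicit hypotheses, small targets are already hard.

**Theorem 3.6.** *Make the average-case factoring assumption. Fix an efficient learner with explicit hypotheses and polynomially bounded integer functions $k=k(\lambda)\ge1$ and $t=t(\lambda)\ge2$. For all large $\lambda$, there is a target with $k$ modules and $s\le k(\lambda+2)$ for which some teacher forces $k(t-1)$ counterexamples of size at most $t\lambda+1$.*

*In particular, for every $\varepsilon>0$, no such learner achieves a bound of $\mathrm{poly}(s)\,m^{1-\varepsilon}$ counterexamples, even for a single module.*

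*Proof.* Let $T=\mathrm{poly}(\lambda)$ exceed the time bound for these sizes, and let $\lambda$ be so large that $T+1<2^{\lambda-1}$. Choose independent uniformly random $\lambda$-bit primes $p_{i,j}$ for $1\le i\le k$ and $1\le j\le t$. The target is $U=\bigcup_i\rho(0,p_{i,t})$.

Every prime is initially closed, and $P_i$ denotes the product of the primes $p_{i,j}$ that are currently closed. We simulate the learner for at most $T$ steps and $k(t-1)$ counterexamples. We accept $\mathrm{mem}(y)$ if and only if some $P_i$ divides $y$. For $\mathrm{eq}(H)$, there are two cases.

**Case 1:** $H$ lists a module with period $1\le b\le T$. We return the element of this module in $[1,b]$.

**Case 2:** $H$ lists no such module. We take the first closed prime $p=p_{i,j}$ with $j<t$, put $Q=P_i/p$, and open $p$. We return the first of $Q,2Q,\dots,(T+1)Q$ that lies outside $H$, and stop if there is none.

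Call the simulation *bad* if two of the primes coincide, or if the learner submits a membership query or a period that is divisible by exactly one of two primes that are closed at that moment. The first event has exponentially small probability. For the second, fix two positions, all other primes and the learner's coins. Given only the product of the two primes, a polynomial-size circuit can run the simulation until one of them has to be opened, provided that they lie in the same group $i$. By taking greatest common divisors, it splits the product whenever the event occurs for this pair. Only pairs within a group are needed below, so we restrict the definition of *bad* to such pairs. There are polynomially many, and hence the simulation is bad with probability $o(1)$.

Suppose that it is not bad. Since $p_{i,t}$ is never opened, a membership query is divisible by $p_{i,t}$ if and only if it is divisible by $P_i$. These queries are thus answered correctly. In Case 1, the returned number lies in $H$ and in $[1,T]$, so it is a negative counterexample. In Case 2, every candidate lies in $U$ and is less than $2^{t\lambda}$.

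It remains to show that some candidate lies outside $H$. Otherwise, as $H$ lists at most $T$ modules, one module $\rho(a,b)$ contains two candidates. Then $b\mid rQ$ for some $1\le r\le T$, so $b\ne0$ and $p\nmid b$. Since the simulation is not bad, no prime factor of $Q$ divides $b$ either. Therefore, $b\mid r$, which contradicts the assumption of Case 2.

All answers are thus correct, so the learner neither halts nor makes $T$ steps. It receives $k(t-1)$ counterexamples, and we fix the primes by averaging as in Proposition 3.3.

For the last claim, take $k=1$ and $t=\lambda^r$. Given a polynomial $P$ and $0<\varepsilon<1$, we have $\lambda^r-1>P(\lambda+2)(\lambda^{r+1}+1)^{1-\varepsilon}$ for a large constant $r$ and all large $\lambda$. ∎

## Conclusions

We have shown that the factor $m$ in the known bound for unions of intersecting affine modules has a computational cause. Two elements of a maximal module determine a multiple of its period, and subset queries can remove the superfluous prime factors once these are known. A learner that cannot find the factors must obtain them from the teacher. With explicit hypotheses, the teacher can release them one at a time. With relaxed hypotheses, every counterexample halves a relevant block, so the number of counterexamples is bounded by the size of the target.

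Two questions remain. Our equivalence is non-uniform, and we do not know whether a learner without advice that uses $2k$ counterexamples yields a uniform worst-case factoring algorithm. We also do not know whether worst-case hardness suffices for Theorem 3.6.
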